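# Exact uniform risk and the Erdős–Rényi threshold for density estimators by arbitrary projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ be the density estimator obtained by projecting the empirical measure on a $D$-dimensional space $V$ of bounded functions containing the constants. No smoothness, localization or entropy condition is imposed on $V$. Let $\gamma$ be the expected supremum norm of a standard Gaussian element of $V$ with integral zero. For densities bounded away from $0$ and $\infty$, we show that the uniform risk of $\hat f_n$ equals that of its Gaussian analogue up to $O(\gamma^2/n)$. If $\gamma^2/n\to0$, then $\hat f_n$ is locally asymptotically minimax, with the exact constant. Otherwise no estimator has a maximal risk over $V$ that tends to $0$. The law of the logarithm for wavelet estimators and its failure in the Erdős–Rényi regime are instances of this dichotomy. When $n\sim cD\log D$, we also find the optimal Erdős–Rényi constants over all pointwise consistent projection estimators.

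## 1. Introduction and statement of the results

A linear wavelet density estimator with $D=2^{dj}$ coefficients per unit cube has two regimes. If $n/(D\log D)\to\infty$, its uniform deviation obeys a law of the logarithm with a Gaussian constant (Massiani (2003), Varron (2008), Giné and Nickl (2009)). If $n/(D\log D)$ has a finite positive limit, Varron (2008) showed that the estimator is not uniformly consistent. The corresponding threshold for kernel estimators goes back to Bertrand-Retali (1978).

These results rely on the local structure of the estimator, through entropy bounds or the functional laws of Deheuvels and Mason (1992) and Mason (2004). Later work also needs such structure. The limit laws of Bull (2013) and of Konakov, Panov and Piterbarg (2021) concern particular local bases. The Gaussian approximations of Chernozhukov, Chetverikov and Kato (2014) and of Cattaneo and Yu (2025) assume entropy conditions. As for optimality, Korostelev and Nussbaum (1999) found the exact minimax constant over Hölder balls, and Maillard (2025) gave nonasymptotic minimax lower bounds for histogram models.

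We address three questions. Where is the threshold for an arbitrary projection estimator? Can some other estimator cross it, or improve the constant on the good side of it? Which spaces of a given dimension behave best at the threshold?

### 1.1. The linear projection estimator

Let $(S,\mu)$ be a probability space. Let $V\subset L^\infty(\mu)$ be a linear space of dimension $2\le D<\infty$ with orthonormal basis $\varphi_0\equiv1,\varphi_1,\dots,\varphi_{D-1}$. Given an i.i.d. sample $(X_i)_{i\ge1}$ with $\mu$-density $f$, set
$$K(x,y):=\sum_{k=0}^{D-1}\varphi_k(x)\varphi_k(y),\qquad \hat f_n:=\frac1n\sum_{i=1}^nK(\cdot,X_i),\qquad \Pi f:=\int K(\cdot,y)f(y)\,d\mu(y).$$
After removing a null set, the vector $(\varphi_k(x))_k$ always lies in the support of its law. Suprema and essential suprema then agree on $V$. With $g_k$ independent standard normal variables, define
$$\gamma:=\mathbb E\Big\|\sum_{k=1}^{D-1}g_k\varphi_k\Big\|_\infty,\qquad L:=\sup_xK(x,x).$$

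Let $G_f$ be the centered Gaussian element of $V$ with the covariance of $K(\cdot,X_1)$, and put $\gamma_f:=\mathbb E\|G_f\|_\infty$. The covariance form of $G_f$ is $u\mapsto\min_{s\in\mathbb R}\int(u-s)^2f\,d\mu$, which is monotone in $f$. Hence
$$\sqrt a\,\gamma\le\gamma_f\le\sqrt b\,\gamma\qquad\text{whenever }a\le f\le b.\tag{1.1}$$
Throughout, $C$ denotes a universal constant whose value may change from line to line.

**Theorem 1.** *Let $f\ge a>0$, let $N$ be a seminorm on $L^\infty(\mu)$, and let $\Phi:V\to\mathbb R$ satisfy $|\Phi(u)-\Phi(v)|\le N(u-v)$. For every $n\ge1$,*
$$\Big|\mathbb E\Phi\big(\sqrt n(\hat f_n-\Pi f)\big)-\mathbb E\Phi(G_f)\Big|\le\frac{C\gamma}{\sqrt{an}}\;\mathbb EN(G_f).$$
*In particular, if $a\le f\le b$, then both*
$$\mathbb E\|\hat f_n-\Pi f\|_\infty-\frac{\gamma_f}{\sqrt n}\qquad\text{and}\qquad\mathbb E\|\hat f_n-f\|_\infty-\mathbb E\Big\|\Pi f-f+\frac{G_f}{\sqrt n}\Big\|_\infty$$
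*are at most $C\sqrt{b/a}\;\gamma^2/n$ in absolute value.*

Weighted suprema and suprema over subsets of $S$ correspond to other choices of $N$.

Our main result is that no estimator does better. An estimator is any $L^\infty(\mu)$-valued function $T$ of $X_1,\dots,X_n$ for which the losses below are measurable. Given a density $f_0$ and $0<\epsilon\le1/2$, let $\mathcal U$ be the set of densities $f$ with $|f/f_0-1|\le\epsilon$. Let $\mathcal V$ be the set of $f\in\mathcal U$ with $f/f_0\in V$.

**Theorem 2.** *In (i) and (ii), assume that $f_0\ge a>0$ and $\rho:=\gamma/(\epsilon\sqrt{an})\le1$.*

*(i) For every seminorm $N$ on $L^\infty(\mu)$, with $\ell:=\mathbb EN(G_{f_0})$,*
$$(1-C\epsilon-C\sqrt\rho)\frac{\ell}{\sqrt n}\le\inf_T\sup_{f\in\mathcal V}\mathbb E_fN(T-\Pi f)\le\sup_{f\in\mathcal U}\mathbb E_fN(\hat f_n-\Pi f)\le(1+C\epsilon)\frac\ell{\sqrt n}.$$

*(ii) Let $f_0$ be fixed and bounded. Let $V$ and $\epsilon$ depend on $n$, with $\epsilon\to0$, $\rho\to0$ and $L/\gamma^2\to0$. For every sequence of estimators $T_n$ and every $\eta>0$,*
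$$\sup_{f\in\mathcal V}\mathbb P_f\Big(\|T_n-\Pi f\|_\infty\ge(1-\eta)\frac{\gamma_{f_0}}{\sqrt n}\Big)\to1.$$

*(iii) Let $\mathcal F$ be the set of densities in $V$ with values in $[1/2,3/2]$. For every $V$ and every $n$,*
$$\frac1C\min\Big(1,\frac\gamma{\sqrt n}\Big)\le\inf_T\sup_{f\in\mathcal F}\mathbb E_f\|T-f\|_\infty\le C\min\Big(1,\frac\gamma{\sqrt n}\Big).$$

For fixed $V$, part (i) is a case of the Hájek–Le Cam local asymptotic minimax theorem. Here $V$ may grow arbitrarily, and one can arrange $\epsilon\to0$ and $\rho\to0$ precisely when $\gamma^2/n\to0$. By (iii), this is the whole range in which the minimax risk tends to $0$.

We now let $V=V_n$ and write $D_n,L_n,\gamma_n,\gamma_{n,f},\Pi_n$ accordingly. Let $\nu_n$ be the number of distinct spaces among $V_m$, $n/2\le m\le2n$.

**Theorem 3.** *Fix a density with $0<a\le f\le b<\infty$, and put $Q_n:=\|\hat f_n-\Pi_nf\|_\infty$.*

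*(i) $\mathbb EQ_n\to0$ if and only if $\gamma_n^2/n\to0$. In that case $\mathbb EQ_n\sim\gamma_{n,f}/\sqrt n$.*

*(ii) If $\gamma_n^2/n\to0$ and $\gamma_n^2/(L_n\log(\nu_n\log n))\to\infty$, then $\sqrt n\,Q_n/\gamma_{n,f}\to1$ almost surely.*

*(iii) If $\limsup\gamma_n^2/n>0$ and $L_n/n\to0$, then almost surely $\limsup Q_n>0$ and $\limsup\|\hat f_n-f\|_\infty>0$.*

**Remark 1.** Consider periodized wavelets on $[0,1]^d$ with a bounded, compactly supported scaling function. Then $L\asymp D$ and $\gamma^2\asymp D\log D$. The Csörgő–Révész–Stute conditions used by Varron (2008) imply the hypotheses of (ii), with $\nu_n\le3$. His Erdős–Rényi conditions imply those of (iii).

The threshold can be far from $D\log D$. For affine functions on $\{-1,1\}^p$ with the uniform measure, $\gamma=p\sqrt{2/\pi}$, so the threshold is $n\asymp D^2$. For polynomials of degree two, $\gamma\sim\mathsf P_*p^{3/2}$, where $\mathsf P_*\approx0.763$ is the ground state energy of the Sherrington–Kirkpatrick model (Talagrand (2006)). The threshold is then $n\asymp D^{3/2}$, and $\mathsf P_*$ is the exact local minimax constant at $f_0\equiv1$.

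Our last result concerns the critical regime. Put $h(x):=x\log x-x+1$, with $h(0)=1$, and $\beta_c:=\inf\{x\ge0:h(x)\le1/c\}$.

**Theorem 4.** *Let $f\equiv1$ and $D_n\to\infty$. Then $\gamma_n^2\ge(2-o(1))D_n\log D_n$. Assume in addition that*
$$\frac n{D_n\log D_n}\to c\in(0,\infty),\qquad\frac{L_n}n\to0.\tag{1.2}$$
*Then, for each $\eta>0$, with probability tending to one,*
$$\|\hat f_n-1\|_\infty\ge\sqrt{2/c}-\eta\qquad\text{and}\qquad\inf_x\hat f_n(x)\le\beta_c+\eta.$$
*Both constants are optimal for every $c$. The first is attained by suitable spans of Walsh functions, and the second by regular histograms.*

Since $\beta_c=0$ for $c\le1$, the coupon collector's obstruction for histograms persists for every space satisfying (1.2). The theorem gives the extreme values of the constants, not the limit for each individual space.

**Remark 2.** The condition $L_n/n\to0$ says that the variance of $\hat f_n(x)$ tends to $0$ uniformly in $x$. It cannot be dropped from Theorem 3 (iii) or Theorem 4. Indeed, if $f\equiv1$ and $\varphi_1,\dots,\varphi_{D-1}$ vanish outside a set of measure $o(1/n)$, then $\hat f_n\equiv1$ with probability tending to one.

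**Remark 3.** The order of the remainder in Theorem 1 is optimal. For regular histograms under (1.2), $\gamma_n/\sqrt n\to\delta:=\sqrt{2/c}$. Classical occupancy estimates (see Raab and Steger (1998)) show that the risk tends to the positive root $u$ of $h(1+u)=1/c$. This root is $\delta+\delta^2/6+O(\delta^3)$.

## 2. Proof of Theorem 1

Let $H$ be a finite dimensional Euclidean space and $G$ a standard Gaussian vector in $H$. Let $N$ be a seminorm on $H$ with Lipschitz constant $\lambda$, and put $\ell:=\mathbb EN(G)$.

**Fact 1** (see Pisier (1986), Ledoux and Talagrand (1991)).

(a) For a centered Gaussian vector $\Gamma$, $\mathbb EN(\Gamma)$ is monotone in the covariance of $\Gamma$. In particular $\mathbb EN(AG)\le\|A\|\ell$ for linear $A:H\to H$.

(b) $\lambda^2\le\pi\ell^2/2$ and $\mathbb EN(G)^2\le\ell^2+\lambda^2$.

(c) If $B:H\to H$ is odd and Lipschitz, with derivative $B'$, then $\mathbb EN(B(G))\le\frac\pi2\,\ell\,\mathbb E\|B'(G)\|$.

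Point (c) is the Maurey–Pisier inequality combined with (a).

Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors, independent of $G$, with values in a bounded set $\mathcal Y\subset H$ and covariance $\Sigma\le I$. Set
$$Z:=n^{-1/2}\sum_{i=1}^nY_i,\qquad M(g):=\sup_{y,y'\in\mathcal Y}\langle g,y-y'\rangle.$$

**Proposition 2.1.** *Assume that $n^{-1/2}\mathbb EM(G)\le\kappa\le1/12$. Then $\mathbb EN(Z)\le3\ell$ and, for all $r\ge0$,*
$$\mathbb EN(G+rZ)\le\ell\sqrt{1+r^2}\Big(1+24\kappa\frac{r^2}{1+r^2}\Big).\tag{2.1}$$
*If moreover $\Sigma=I$ and $|\Phi(u)-\Phi(v)|\le N(u-v)$ for all $u,v$, then $|\mathbb E\Phi(Z)-\mathbb E\Phi(G)|\le24\kappa\ell$.*

The use of exchangeable pairs along the Ornstein–Uhlenbeck interpolation is due to Bonis (2020), who treats the Euclidean norm by Hermite expansions; see also Ruan (2026). To handle every seminorm, we replace the expansion by an exact identity, analogous to that of Callen (1963) for Ising spins.

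*Proof.* Let $\Phi$ be as in the statement, with $\Sigma\le I$ arbitrary for now. Put $U:=G+rZ$ and $m(r):=\mathbb E\Phi(U/\sqrt{1+r^2})$. Let $\Psi(u):=\nabla\Phi(u/\sqrt{1+r^2})$ where the gradient exists, and $\Psi(u):=0$ elsewhere. Then $|\langle\Psi(u),v\rangle|\le N(v)$. As $U$ has a density,
$$m'(r)=(1+r^2)^{-3/2}\,\mathbb E\langle\Psi(U),Z-rG\rangle.\tag{2.2}$$

*Step 1: an identity.* Let $(Y_i')$ be an independent copy of $(Y_i)$, and set
$$\Delta_i:=\frac{Y_i-Y_i'}{\sqrt n},\qquad t_i:=\tanh\Big(\frac r2\langle G,\Delta_i\rangle+\frac{r^2}4|\Delta_i|^2\Big).$$
Given $(Y,Y')$, the density of $U$ at $u$ is $p:=\phi(u-rZ)$, where $\phi$ is the standard Gaussian density. Exchanging $Y_i$ and $Y_i'$ changes $\Delta_i$ into $-\Delta_i$ and exchanges $p$ with $p':=\phi(u-rZ+r\Delta_i)$. At $u=U$ we have $t_i=(p-p')/(p+p')$. Therefore
$$\Delta_i(1-t_i)\,p=\frac{2pp'}{p+p'}\,\Delta_i$$
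changes sign under the exchange, and $\mathbb E\langle\Psi(U),(1-t_i)\Delta_i\rangle=0$. Since $Y_i'$ is centered and independent of $U$, summing over $i$ gives
$$\mathbb E\langle\Psi(U),Z\rangle=\mathbb E\Big\langle\Psi(U),\sum_it_i\Delta_i\Big\rangle.$$
Write $\sum_it_i\Delta_i=r\Sigma G+B(G)+F$, where
$$B(g):=n\,\mathbb E[t_1\Delta_1\mid G=g]-r\Sigma g,\qquad F:=\sum_i\big(t_i\Delta_i-\mathbb E[t_i\Delta_i\mid G]\big).$$
We obtain
$$\big|\mathbb E\langle\Psi(U),Z-r\Sigma G\rangle\big|\le\mathbb EN(F)+\mathbb EN(B(G))=:e(r).\tag{2.3}$$

*Step 2: a bound on $e(r)$.* The diameter $d$ of $\mathcal Y$ is the Lipschitz constant of the seminorm $M$. For $y\ge0$ we have $\tanh^2(x+y)\le\min(1,2x^2+2y)$. Hence $|t_i|\le\chi(G)$, where
$$\chi(g)^2:=\min\Big(1,\frac{r^2(M(g)^2+d^2)}{2n}\Big).$$
Put $k:=3\kappa/2$. Fact 1 (b), applied to $M$, gives $\mathbb E\chi(G)^2\le\min(1,k^2r^2)$, because $(1+\pi)/2\le9/4$.

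Given $G$, the vectors $t_i\Delta_i$ are independent. Let $\varepsilon_i$ be independent random signs. Symmetrization, the contraction principle and the symmetry of the $\Delta_i$ yield
$$\mathbb EN(F)\le2\,\mathbb E\chi(G)\;\mathbb EN\Big(\sum_i\varepsilon_i\Delta_i\Big)\le4kr\,\mathbb EN(Z)=6\kappa r\,\mathbb EN(Z).$$

The map $B$ is odd because $\Delta_1$ is symmetric. Since $n\,\mathbb E\Delta_1\Delta_1^\top=2\Sigma$,
$$B'(g)=-\frac{rn}2\,\mathbb E\big[t_1^2\,\Delta_1\Delta_1^\top\mid G=g\big],\qquad\|B'(g)\|\le r\chi(g)^2.$$
By Fact 1 (c), $\mathbb EN(B(G))\le\frac\pi2\,\ell\,r\min(1,k^2r^2)$.

*Step 3: integration.* We have $\int_0^rs(1+s^2)^{-3/2}ds\le r^2/(1+r^2)$. Also,
$$\int_0^r\frac{s\min(1,k^2s^2)}{(1+s^2)^{3/2}}\,ds\le k\min\Big(2,\frac{r^2}2\Big)\le\frac{5k}2\,\frac{r^2}{1+r^2},$$
as the integrand is at most $\min(s^{-2},k^2)$ and at most $ks$. Since $15\pi/8<6$,
$$\int_0^r\frac{e(s)\,ds}{(1+s^2)^{3/2}}\le6\kappa\big(\mathbb EN(Z)+\ell\big)\frac{r^2}{1+r^2}.\tag{2.4}$$

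First take $\Phi=N$. The function $u\mapsto\mathbb EN(u+G)$ is smooth and convex, so Gaussian integration by parts gives $\mathbb E\langle\Psi(U),(I-\Sigma)G\rangle\ge0$. By (2.2) and (2.3), $m(r)-\ell$ is at most the right side of (2.4). Letting $r\to\infty$ and using $6\kappa\le1/2$, we get $\mathbb EN(Z)\le3\ell$, and (2.1) follows.

If $\Sigma=I$, then (2.2) and (2.3) bound $|m'|$ for every admissible $\Phi$, and (2.4) gives the last assertion. $\Box$

We now prove Theorem 1. Put $P:=f\mu$ and $H:=\{v\in V:\int v\,dP=0\}$, with the inner product of $L^2(P)$. Define $k_x\in H$ by $\langle k_x,v\rangle=v(x)$ for $v\in H$. The vectors $Y_i:=k_{X_i}$ are centered with covariance $I$. We take $\mathcal Y:=\{k_x:x\in S\}$, so that $M(v)=\sup v-\inf v$.

The map $v\mapsto v-\int v\,d\mu$ preserves $M$. It sends $H$ onto $\{v\in V:\int v\,d\mu=0\}\subset L^2(\mu)$ with norm at most $a^{-1/2}$. Fact 1 (a) therefore gives
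$$\mathbb E\|G\|_\infty\le\mathbb EM(G)\le w:=2\gamma/\sqrt a.\tag{2.5}$$

Define $Av:=\Pi(fv)$ for $v\in H$. For $u\in V$ we have $\int u\,Ak_x\,d\mu=u(x)-\int u\,dP$. This means that $Ak_x=K(\cdot,x)-\Pi f$. Thus $AZ=\sqrt n(\hat f_n-\Pi f)$, and $AG$ has the law of $G_f$.

Set $\kappa:=w/\sqrt n$ and $\ell:=\mathbb EN(G_f)$. If $\kappa\le1/12$, we apply Proposition 2.1 to $N\circ A$ and $\Phi\circ A$. Otherwise put $n':=\lceil144w^2\rceil$, so that $n\le n'\le288w^2$. Jensen's inequality and Proposition 2.1 for sample size $n'$ give
$$\sqrt n\,\mathbb EN(AZ)\le\mathbb EN\Big(A\sum_{i\le n'}Y_i\Big)\le3\sqrt{n'}\,\ell\le51w\ell.$$
Hence $|\mathbb E\Phi(AZ)-\mathbb E\Phi(AG)|\le51\kappa\ell+\ell\le63\kappa\ell$. The two particular cases follow from (1.1), with $\Phi(u)=\|u\|_\infty$ and $\Phi(u)=\|u+\sqrt n(\Pi f-f)\|_\infty$. $\Box$

## 3. Proof of Theorem 2

If $f\in\mathcal U$, then $f\ge a/2$ and $\mathbb EN(G_f)\le\sqrt{1+\epsilon}\,\ell$. As $\gamma/\sqrt{an}=\epsilon\rho\le\epsilon$, Theorem 1 gives the last inequality in (i).

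For the lower bounds we prove a form of the van Trees inequality (see Gill and Levit (1995)) that has the Gaussian constant for every seminorm. The device of averaging two expressions for a score comes from the proof of the entropy power inequality by Stam (1959) and Blachman (1965).

Take $P,H,k_x,A$ as at the end of §2, with $f=f_0$. Write $\tilde N:=N\circ A$, and let $\lambda$ be its Lipschitz constant on $H$. The densities in $\mathcal V$ are the functions $f_0(1+v)$ with $v$ in
$$\Theta:=\{v\in H:\|v\|_\infty\le\epsilon\}.$$
Given an estimator $T$ and the sample $X=(X_1,\dots,X_n)$, set
$$\Phi_X(u):=N\big(T(X)-\Pi f_0-Au\big),\qquad u\in H.$$
Then $\Phi_X(v)$ is the loss at $f_0(1+v)$, and
$$|\Phi_X(u)-\Phi_X(u')|\le\tilde N(u-u')\le\Phi_X(u)+\Phi_X(u').\tag{3.1}$$
We may assume that $\kappa:=6\epsilon\rho\le1/12$, since otherwise the lower bound in (i) is trivial for large $C$.

*The prior and its score.* Let $R$ be the nearest point map of $H$ onto the symmetric convex set $\Theta$. Both $R$ and $I-R$ are odd and $1$-Lipschitz. Set
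$$\tau:=(n\rho)^{-1/2},\qquad\sigma:=\sqrt{n/(1-\epsilon)}+1/\tau\le\sqrt n\,(1+\epsilon+\sqrt\rho),\qquad\alpha:=1/(\tau\sigma)\le\sqrt\rho.$$
Let $\theta:=\tau G'$, with $G'$ standard Gaussian in $H$. Given $\theta$, draw the $X_i$ independently from $(1+v)P$, where $v:=R(\theta)$. Let $G$ be a further standard Gaussian vector, independent of $(\theta,X)$.

By (2.5), Fact 1 (b) and Markov's inequality, $\mathbb P(\|\theta\|_\infty\ge\epsilon)\le(1+\pi/2)\tau^2w^2/\epsilon^2\le11\rho$. The derivative of $I-R$ vanishes in the interior of $\Theta$. Using Fact 1 (c) for the second bound, we obtain
$$\mathbb P(\theta\ne v)\le11\rho,\qquad\mathbb E\tilde N(\theta-v)\le18\sqrt\rho\;\ell/\sqrt n.\tag{3.2}$$

Let $q$ be the joint density of $(\theta,X)$ with respect to $d\theta\otimes P^n$. Almost everywhere,
$$\zeta:=-\frac1\sigma\nabla_\theta\log q=\alpha G'+(1-\alpha)Z,$$
where
$$Z:=\frac1{\sqrt n}\sum_{i=1}^nY_i,\qquad Y_i:=-\sqrt{1-\epsilon}\;\frac{R'(\theta)^\top k_{X_i}}{1+v(X_i)}.$$
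Given $\theta$, the $Y_i$ are i.i.d. and centered. Their covariance is at most $I$, because $1+v\ge1-\epsilon$. The associated seminorm satisfies $M(g)\le2\sqrt2\,\|R'(\theta)g\|_\infty$. By Fact 1 (a) and (2.5), its Gaussian mean is at most $3w=\kappa\sqrt n$. Thus (2.1) holds for $\tilde N$, conditionally on $\theta$. Since
$$G+r\zeta=\alpha(G+rG')+(1-\alpha)(G+rZ),\tag{3.3}$$
we conclude that
$$\mathbb E\tilde N(G+r\zeta)\le\ell\sqrt{1+r^2}\Big(1+24\kappa\frac{r^2}{1+r^2}\Big),\qquad r\ge0.\tag{3.4}$$

**Lemma 3.1.** *Let $W=W(\theta,X)\in[0,1]$ be $\Lambda$-Lipschitz in $\theta$, with $\mathbb E[W\Phi_X(\theta)]<\infty$. Put $m(t):=\sigma\,\mathbb E[W\Phi_X(\theta+tG/\sigma)]$. For $t>0$,*
$$m(t)\ge t\ell\,\mathbb EW,\qquad m'(t)\le\frac{t^2}{1+t^2}\,\mathbb E\big[W\tilde N(G+\zeta/t)\big]+\frac{\Lambda\lambda}\sigma.$$

*Proof.* The first inequality follows from the symmetry of $G$ and the right half of (3.1), applied to the points $\theta\pm tG/\sigma$.

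Put $\Psi:=\nabla\Phi_X(\theta+tG/\sigma)$ and $\bar\Psi:=\mathbb E[\Psi\mid\theta,X]$. The field $\bar\Psi$ is smooth in $\theta$ with bounded derivative, and $|\bar\Psi|\le\lambda$. Gaussian integration by parts gives
$$m'(t)=\mathbb E[W\langle\Psi,G\rangle]=\frac t\sigma\,\mathbb E[W\operatorname{div}_\theta\bar\Psi].$$
As a function of $\theta$, $Wq$ is a Gaussian density times a bounded Lipschitz function. We may therefore integrate by parts in $\theta$, which gives
$$m'(t)=\mathbb E[W\langle\Psi,t\zeta\rangle]-\frac t\sigma\,\mathbb E\langle\bar\Psi,\nabla_\theta W\rangle.$$
Average $\mathbb E[W\langle\Psi,G\rangle]$ and this last expression, with weights $t^2/(1+t^2)$ and $1/(1+t^2)$. The claim follows from $\langle\Psi,u\rangle\le\tilde N(u)$. $\Box$

*Proof of (i).* We may assume that $T$ has finite maximal risk, and take $W\equiv1$. By (3.4) with $r=1/t$,
$$m'(t)\le\ell\Big(\frac t{\sqrt{1+t^2}}+\frac{24\kappa\,t}{(1+t^2)^{3/2}}\Big).$$
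The function $m$ is Lipschitz, so integration yields
$$m(0)\ge t\ell-\ell\big(\sqrt{1+t^2}-1+24\kappa\big).$$
Letting $t\to\infty$ gives $\mathbb E\Phi_X(\theta)\ge(1-24\kappa)\ell/\sigma$. The maximal risk is at least $\mathbb E\Phi_X(v)$, and (3.1) and (3.2) show that
$$\mathbb E\Phi_X(v)\ge\frac\ell{\sqrt n}\Big(\frac{1-24\kappa}{1+\epsilon+\sqrt\rho}-18\sqrt\rho\Big).$$
This proves (i).

*Proof of (ii).* Here $N=\|\cdot\|_\infty$ and $\ell=\gamma_{f_0}$. If $f_0\le b$, the Cauchy–Schwarz inequality gives $\lambda^2\le bL=o(\ell^2)$.

Fix $\eta\in(0,1/3)$. Let $\omega$ equal $1$ on $(-\infty,1-2\eta]$ and $0$ on $[1-\eta,\infty)$, and be affine in between. Take $W:=\omega(\sigma\Phi_X(\theta)/\ell)$. Then we may take $\Lambda=\sigma\lambda/(\eta\ell)$, so that $\Lambda\lambda/\sigma=o(\ell)$.

Consider the convex function $J(z):=\mathbb E\tilde N(G+rz)$. Its gradient lies in $rB^*$, where $B^*:=\{s:\langle s,\cdot\rangle\le\tilde N\}$. Work conditionally on $\theta$, with $\Delta_i$ as in §2. For $s\in B^*$ we have $|s|\le\lambda$ and $|\langle s,\Delta_i\rangle|\le2\kappa\lambda$. The Efron–Stein inequality, followed by symmetrization and contraction, gives
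$$\operatorname{Var}(J(Z)\mid\theta)\le r^2\,\mathbb E\Big[\sup_{s\in B^*}\sum_i\langle s,\Delta_i\rangle^2\,\Big|\,\theta\Big]\le Cr^2(\lambda^2+\kappa\lambda\ell)=r^2\,o(\ell^2).$$
Combining this with (2.1), (3.3) and $\alpha\to0$, we obtain, uniformly in $r$,
$$\mathbb E[W\tilde N(G+r\zeta)]\le\ell\sqrt{1+r^2}\,\big(\mathbb EW+o(1)\big).$$

Lemma 3.1 now gives $m'(t)\le\ell\,t(1+t^2)^{-1/2}\,\mathbb EW+o(\ell)$, uniformly in $t$. Integrate up to $t=1/\eta$ and use $\sqrt{1+t^2}-t\le1/(2t)$. The result is
$$m(0)\ge(1-\eta/2)\,\ell\,\mathbb EW-o(\ell).$$
On the other hand, $m(0)\le(1-\eta)\ell\,\mathbb EW$ by the choice of $\omega$. Therefore $\mathbb EW\to0$.

Since $\mathbb P(\theta\ne v)\to0$ and $\sigma\sim\sqrt n$, it follows that $\mathbb P(\Phi_X(v)\le(1-3\eta)\ell/\sqrt n)\to0$. This probability is an average over densities in $\mathcal V$, which proves (ii).

*Proof of (iii).* For the upper bound, use Theorem 1 if $\gamma\le\sqrt n$, and $T\equiv1$ otherwise.

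For the lower bound, apply (i) with $f_0\equiv1$ and a small universal $\epsilon$, noting that $\mathcal V\subset\mathcal F$. The minimax risk is then at least $\gamma/(2\sqrt n)$ for $n\ge n_0:=\lceil C\gamma^2\rceil$. It is nonincreasing in $n$, so it is at least $\gamma/(2\sqrt{n_0})$ for $n<n_0$. This last quantity is bounded below by a universal constant, because $\gamma\ge\sqrt{2/\pi}$. $\Box$

## 4. Proof of Theorem 3

For a fixed space $V$, put $S_p:=\sum_{i\le p}(K(\cdot,X_i)-\Pi f)$. The summands are bounded by $2L$ and have pointwise variance at most $bL$. Talagrand's inequality therefore takes the following form.

**Fact 2** (Talagrand (1996)). For $p\ge1$ and $t>0$,
$$\mathbb P\big(\big|\|S_p\|_\infty-\mathbb E\|S_p\|_\infty\big|\ge t\big)\le C\exp\Big(-\frac{t^2}{CL\,(bp+\mathbb E\|S_p\|_\infty+t)}\Big).$$

*Proof of (i) and (iii).* Sufficiency and the equivalent in (i) follow from Theorem 1 and (1.1).

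For fixed $V$, Jensen's inequality shows that $\mathbb E\|S_p\|_\infty/p$ is nonincreasing in $p$. By Theorem 1, it is at least $\gamma_f/(2\sqrt p)$ when $p\ge C\gamma^2/a$. Hence
$$\mathbb EQ_n\ge C^{-1}\min\big(a,\sqrt a\,\gamma_n/\sqrt n\big),$$
which proves necessity.

Under the hypotheses of (iii), there is thus $\delta>0$ with $\mathbb EQ_n\ge2\delta$ along a subsequence. Fact 2 with $t=n\mathbb EQ_n/2$ gives $\mathbb P(Q_n\ge\delta)\to1$ along that subsequence.

Put $b_n:=\|\Pi_nf-f\|_\infty$. Choose $u_n$ with $\|u_n\|_{L^1(\mu)}=1$ and $\int u_n(\Pi_nf-f)\,d\mu\ge b_n-1/n$. Since $\mathbb E|\int u_n(\hat f_n-\Pi_nf)\,d\mu|\le\sqrt{bL_n/n}\to0$,
$$\|\hat f_n-f\|_\infty\ge\max\big(b_n-o_{\mathbb P}(1),\,Q_n-b_n\big)\ge Q_n/2-o_{\mathbb P}(1).$$
Events whose probabilities tend to one along a subsequence almost surely occur infinitely often. This proves (iii).

*Proof of (ii).* Fix $\eta\in(0,1)$ and consider the blocks $I_k:=\{n:(1+\eta^2)^k\le n<(1+\eta^2)^{k+1}\}$. Let $V$ be one of the spaces $V_n$, $n\in I_k$, and let $n_1$ be its first index in $I_k$. Put $t:=\eta\sqrt{n_1}\,\gamma_f$ and $p:=\lfloor\eta^2n_1\rfloor$.

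For large $k$, Theorem 1 gives
$$\big|\mathbb E\|S_{n_1}\|_\infty-\sqrt{n_1}\,\gamma_f\big|\le t,\qquad\max_{j\le p}\mathbb E\|S_j\|_\infty\le2t.$$
By the inequalities of Markov and Ottaviani, $\mathbb P(\max_{j\le p}\|S_j\|_\infty>7t)\le2\,\mathbb P(\|S_p\|_\infty>3t)$. Two applications of Fact 2, with $\gamma_f=o(\sqrt{n_1})$, now yield
$$\mathbb P\Big(\max_{n_1\le n\le n_1+p}\big|\|S_n\|_\infty-\sqrt{n_1}\,\gamma_f\big|>9t\Big)\le C\exp\Big(-\frac{\eta^2a\gamma^2}{CbL}\Big)\le(\nu_{n_1}\log n_1)^{-2}$$
for large $k$.

At most $\nu_{n_1}$ spaces occur in $I_k$, for each such $n_1$. The sum of these probabilities over the block is therefore $O(k^{-2})$. The Borel–Cantelli lemma completes the proof, as $\eta$ is arbitrary. $\Box$

## 5. Proof of Theorem 4

We omit the index $n$. Since $f\equiv1$, we may replace $S$ by the compact support of the law of $(\varphi_k)_k$, so that suprema are attained. Put $K^0:=K-1$.

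The idea is to plant a large deviation at a random location where it cannot be detected. We use the truncated second moment method of signal detection (see Ingster and Suslina (2003)).

**Lemma 5.1.** *Let $p_1,\dots,p_m$ be densities depending on $n$. Let $\mathbb P_i$ be the law of a sample from $p_i$, and put $\Lambda_i:=\prod_{l\le n}p_i(X_l)$. Assume that, for some $u=o(m)$,*
$$\max_{i\ne j}\int p_ip_j\,d\mu\le1+o(1/n),\qquad\max_i\mathbb P_i(\Lambda_i>u)\to0.$$
*If events $E_n$ satisfy $\min_i\mathbb P_i(E_n)\to1$, then $\mu^n(E_n)\to1$.*

*Proof.* Under $\mu^n$, the variable $m^{-1}\sum_i\Lambda_i1\{\Lambda_i\le u\}$ has mean $1-o(1)$. Its second moment is at most $u/m+(1+o(1/n))^n=1+o(1)$, so it tends to $1$ in $L^2$. It follows that $m^{-1}\sum_i\Lambda_i\to1$ in $L^1$. Thus the total variation distance between $m^{-1}\sum_i\mathbb P_i$ and $\mu^n$ tends to $0$. $\Box$

*The bound on $\gamma$.* This part is the classical argument of Dvoretzky and Rogers (1950). See Schechtman and Schmuckenschläger (1995) for an exact Gaussian inequality of this kind.

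Let $W_0:=\{v\in V:\int v\,d\mu=0\}$. Given $W_{i-1}$, with reproducing kernel $K_{i-1}$, choose $x_i$ maximizing $K_{i-1}(x,x)$ and call the maximum $\lambda_i$. Set $u_i:=K_{i-1}(x_i,\cdot)/\lambda_i$, and let $W_i$ be the orthogonal complement of $u_i$ in $W_{i-1}$. Integrating the kernel along the diagonal gives $\lambda_i\ge D-i$. The $u_i$ are centered and orthogonal, and
$$|u_i|\le1=u_i(x_i),\qquad\int u_i^2\,d\mu=\frac1{\lambda_i}\le\frac1{D-i},\qquad u_j(x_i)=0\quad(j>i).\tag{5.1}$$

Let $G:=\sum_ig_i\sqrt{\lambda_i}\,u_i$ and $m:=\lfloor D/\log D\rfloor$. Given $g_1,\dots,g_{i-1}$, the variable $G(x_i)$ is normal with variance $\lambda_i$. Hence
$$\mathbb P\big(\|G\|_\infty\le s\sqrt{D-m}\big)\le\mathbb P(|g_1|\le s)^m.$$
This tends to $0$ for $s=(1-\eta)\sqrt{2\log D}$, which proves the bound on $\gamma$.

From now on, assume (1.2).

*The lower deviation.* Fix $t$ with $\beta_c<1-t<1$, so that $ch(1-t)<1$. Put $p_i:=1-tu_i$ for $i\le m$. By orthogonality, $\int p_ip_j\,d\mu=1$ for $i\ne j$.

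The function $h(1+s)/s^2=\int_0^1(1-r)(1+rs)^{-1}dr$ is decreasing in $s$. Hence $h(p_i)\le h(1-t)u_i^2$. Under $\mathbb P_i$, the mean of $\log\Lambda_i$ is therefore
$$n\int h(p_i)\,d\mu\le\big(ch(1-t)+o(1)\big)\log D.$$
Its variance is $O(\log D)$, by (5.1) and the bound $|\log p_i|\le|u_i|/(1-t)$. So Lemma 5.1 applies with $u=D^\alpha$, where $ch(1-t)<\alpha<1$.

Under $\mathbb P_i$, the variable $\hat f_n(x_i)$ has mean $p_i(x_i)=1-t$ and variance at most $2L/n\to0$. The lemma gives $\inf\hat f_n\le1-t+o_{\mathbb P}(1)$ under $\mu^n$, as required.

*The uniform deviation.* Fix $0<t<\sqrt{2/c}$, and then $\eta\in(0,1/4)$ with $ct^2/(2(1-\eta))<1-4\eta$. Let
$$S':=\{x:K^0(x,x)\ge(1-\eta)D\}.$$
Since $\int K^0(x,x)\,d\mu=D-1$ and $L=o(D\log D)$, we have $\mu(S')\ge1/\log D$ for large $n$.

For $x\in S'$, put $v_x:=\pm K^0(x,\cdot)/D$, with the sign chosen so that $\int v_x^3\,d\mu\ge0$. Then
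$$\int v_x\,d\mu=0,\qquad\frac{1-\eta}D\le\int v_x^2\,d\mu\le\frac L{D^2},\qquad\|v_x\|_\infty\le\frac LD=o(\log D).$$
The inequality $e^y\ge1+y+y^2/2+y^3/6$ gives, for $s\ge0$,
$$\psi_x(s):=\log\int e^{sv_x}d\mu\ge\log\Big(1+\frac{(1-\eta)s^2}{2D}\Big).\tag{5.2}$$
By convexity, $\psi_x'(4t)\ge\psi_x(4t)/(4t)>t/D$ for large $n$. Hence there is $s_x\in(0,4t)$ with $\psi_x'(s_x)=t/D$. Define $p_x:=\exp(s_xv_x-\psi_x(s_x))$.

As $v_x(e^{s_xv_x}-1)\ge0$ and $\psi_x\ge0$,
$$\int v_x^2\,p_x\,d\mu\le\int v_x^2\,d\mu+\|v_x\|_\infty\int v_xp_x\,d\mu\le\frac{(1+t)L}{D^2}.$$
For a sample from $p_x$, the variable $\pm(\hat f_n(x)-1)=(D/n)\sum_lv_x(X_l)$ thus has mean $t$ and variance at most $(1+t)L/n$. By (5.2), we obtain, uniformly in $x\in S'$,
$$|\hat f_n(x)-1|=t+o_{\mathbb P}(1),\qquad\sum_{l\le n}\log p_x(X_l)\le\Big(\frac{ct^2}{2(1-\eta)}+o_{\mathbb P}(1)\Big)\log D.\tag{5.3}$$

It remains to select many nearly orthogonal densities. We have $0\le e^{s_xv_x}-1-s_xv_x\le D^{o(1)}v_x^2$. Expanding the covariance of $e^{s_xv_x}$ and $e^{s_yv_y}$ gives
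$$\int p_xp_y\,d\mu\le1+D^{o(1)}J(x,y),\qquad J(x,y):=\Big|\int v_xv_y\,d\mu\Big|+\int\big(v_x^2|v_y|+|v_x|v_y^2\big)d\mu.$$

The first term of $J$ equals $|K^0(x,y)|/D^2$, and its square has $\mu\otimes\mu$-integral at most $D^{-3}$. For the other terms we use
$$\Big(\int v_x^2|v_y|\,d\mu\Big)^2\le\int v_x^2\,d\mu\int v_x^2v_y^2\,d\mu,\qquad\int_{S'}v_y(z)^2\,d\mu(y)\le\frac L{D^2}\quad(z\in S).$$
Consequently $\mathbb EJ(x,y)^2\le D^{-3+o(1)}$ when $x,y$ are independent with law $\mu(\cdot\mid S')$.

Draw $2m'$ such points, with $m':=\lceil D^{1-3\eta}\rceil$. Call a pair bad if $J>D^{-1-\eta}$. The expected number of bad pairs is at most $m'^2D^{-1+2\eta+o(1)}=o(m')$. For some realization, deleting one point from each bad pair leaves at least $m'$ points with no bad pair.

The corresponding densities satisfy Lemma 5.1 with $u=D^{1-4\eta}$. By (5.3), $\|\hat f_n-1\|_\infty\ge t-o_{\mathbb P}(1)$ under $\mu^n$.

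*Optimality.* For the regular histogram, $L=D$ and $\hat f_n\ge0$. If $0\le s<\beta_c$, Chernoff's bound gives $\mathbb P(\inf\hat f_n\le s)\le De^{-nh(s)/D}\to0$. Thus $\inf\hat f_n\to\beta_c$ in probability.

For the other constant, take the group $S=\{-1,1\}^r$ with the uniform measure, where $D\log D\le2^r<2D\log D$. Its characters may be viewed as Walsh functions on $[0,1]$. Sample $D-1$ nontrivial characters without replacement. By Hoeffding's inequality and a union bound, there is a choice whose sum is at most $1+3\sqrt{D\log D}$ in absolute value away from the identity.

Let $V$ be spanned by these characters and $1$, so that $L=D$. For each $x$, the function $v:=K^0(x,\cdot)/D$ satisfies
$$|v|\le1,\qquad\int v\,d\mu=0,\qquad\int v^2d\mu\le\frac1D,\qquad\int|v|^3d\mu\le2^{-r}+\frac{o(1)}D=o\Big(\frac1D\Big).$$
Hence $\log\int e^{\pm tv}d\mu\le(t^2/2+o(1))/D$ for fixed $t>0$. Chernoff's bound yields
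$$\mathbb P(\|\hat f_n-1\|_\infty>t)\le2^{r+1}D^{-ct^2/2+o(1)}.$$
This tends to $0$ whenever $t>\sqrt{2/c}$. $\Box$
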